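# Optimal Linear-Time Subsample Annealing for Categorical Mixture Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Subsample annealing runs a collapsed Gibbs sampler on a growing random subset of the data. Obermeyer, Glidden and Jonas argued in two toy models that its cost is linear in the number $N$ of datapoints. We prove linear cost for finite and Dirichlet process mixtures of categorical features, at almost every data distribution the model can produce, without assuming identifiability or unimodality. A three-phase schedule comes within total variation $\epsilon$ of the posterior on assignments in $O(N\log(1/\epsilon))$ steps, after a burn-in that does not depend on $N$. We identify the leading constant in terms of missing information and show that no schedule improves it. We also show that the original linear schedule needs $\Omega(N/\epsilon)$ steps, so the $N\log(1/\epsilon)$ rate previously stated for it does not hold.

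## 1 Introduction

Two features of mixture posteriors make the collapsed Gibbs sampler slow on large datasets. When the parameter is not identifiable, the posterior spreads along a ridge, and crossing it takes at least order $N^2$ steps. When the likelihood has several modes, moving between them takes exponential time.

Obermeyer, Glidden and Jonas [15] proposed to avoid both costs by starting on a small subsample. Their Theorem 2 states that a linear growth schedule reaches error $\epsilon$ in $O(N\log(1/\epsilon))$ steps, for two urns and one binary feature. Its argument rests on a diffusion approximation. Their Theorem 4 gives time $N\operatorname{poly}(1/\epsilon)$ for a two-state differential equation that stands in for a bimodal posterior. They left open when a speedup occurs in general.

This paper analyzes the actual Markov chain, for any number of categorical features and for finite or Dirichlet process mixtures. Let $T_N(\epsilon)$ be the least number of steps in which a schedule reaches error $\epsilon$. For almost every data distribution in the model we prove

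$$
T_N(\epsilon)\le CN\log\frac1\epsilon+C_\epsilon,
\qquad
\limsup_{N\to\infty}\frac{T_N(\epsilon)}N\sim\frac{\log(1/\epsilon)}{2\lambda_*}\quad(\epsilon\to0).
$$

Here $1-\lambda_*$ is a fraction of missing information, and the second statement holds whenever it is positive. For the two-urn model and for identifiable finite mixtures, $C_\epsilon$ is polynomial in $1/\epsilon$.

Section 2 describes the models and schedules. Section 3 states the results, and Section 4 works out examples. The main proofs are in the appendices.

## 2 Inference via Subsample Annealing

### 2.1 The Mixture Models

A datapoint takes a value in $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_J$, where $2\le|\mathcal X_j|<\infty$. A component parameter $\theta\in\Theta$ lists one probability vector $\theta^{(j)}$ per feature and defines the product law $f_\theta$. We write $[x]$ for the vertex of $\Theta$ with $f_{[x]}=\delta_x$.

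The parameters $\theta_k$ are i.i.d., with an independent Dirichlet prior for each feature. The weights $w_k$ follow one of three priors:

- **(Fix)** $K$ known weights $p_k>0$;
- **(Dir)** $K$ weights with a Dirichlet prior;
- **(DP)** the weights of a Dirichlet process with concentration $\alpha$.

All hyperparameters are arbitrary fixed positive numbers. The *two-urn model* of [15] is (Fix) with weights $p,1-p$ and one red/blue feature.

Let $\mathcal G$ be the closed support of the prior on $G=\sum_kw_k\delta_{\theta_k}$. It is weakly compact. Put $Q_G=\int f_\theta\,dG$ and $\mathcal M=\{Q_G:G\in\mathcal G\}$.

### 2.2 Gibbs Sampling on a Subsample

A state $(S,z)$ is a set $S$ of $n$ data indices together with their cluster labels. Under (DP), $z$ is a partition. Cluster $k$ contains $n_k$ points, of which $n_{kx}$ have value $x$. Let $\hat\theta_k$ be its posterior mean parameter and $\hat w_k$ its predictive weight. Under (DP) we include one empty cluster, of weight $\alpha/(n+\alpha)$. Define

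$$
\hat G=\sum_k\hat w_k\delta_{\hat\theta_k},\qquad
\nu(k,x)=\hat w_kf_{\hat\theta_k}(x),\qquad
\hat Q=Q_{\hat G}.
$$

By conjugacy, $\nu$ is the predictive law of a new label and value. To *assign* point $i$ is to draw its label from $\nu(\cdot\mid x_i)$. There are three kinds of step.

- A **growth step** assigns a uniformly random unassigned point.
- A **Gibbs step** removes a uniformly random point of $S$ and assigns it again.
- A **churn step** removes a uniformly random point of $S$ and then assigns a uniformly random unassigned point.

The target at size $n$ is $\pi_n(S,z)=\binom Nn^{-1}\Pr(z\mid x_S)$, so $\pi_N$ is the full posterior.

### 2.3 Schedules

A *schedule* is a deterministic sequence of steps leading from the empty state to the full dataset. Its *error* is the total variation distance between the law of its output and $\pi_N$. The *linear schedule* of [15] makes $T$ churn steps after each growth step. Our upper bounds use the following schedule, which has no churn.

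```
Algorithm  Soak-Ramp-Sweep
1. Soak:  grow to n0 points, with enough Gibbs steps to come
          within ε/2 of the target at that size.
2. Ramp:  for n in [n0+1, ..., N]:
3.            make one growth step, then b Gibbs steps.
4. Sweep: make ⌈tN⌉ Gibbs steps.
```

We will take $b$ constant, $n_0$ of order $\epsilon^{-3}$, and $t$ of order $\log(1/\epsilon)$. If $N\le n_0$, only the soak is run, up to size $N$.

## 3 Convergence Analysis

Fix $q\in\mathcal M$ with full support. Give $\mathbb R^{\mathcal X}$ the inner product $\langle a,a'\rangle=\sum_xa(x)a'(x)/q(x)$, with norm $|\cdot|$, and let $a\otimes a'$ be the operator $v\mapsto a\langle a',v\rangle$. Write $q_S$ and $q_N$ for the empirical laws of $x_S$ and of the whole dataset. We assume

$$
|q_N-q|\le\sqrt{\log N/N}.\tag{1}
$$

This covers data in fixed proportions. For i.i.d. data from $q$, it almost surely holds for all large $N$. Constants $c,C$ depend only on the model and $q$, and $\tilde O$ hides fixed powers of $\log n$.

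### 3.1 Regular Data Distributions

Set $\chi=0$ under (Fix) and $\chi=1$ otherwise. The first-order effect on $Q_G$ of placing a value $x$ in a component $\theta$ is

$$
\iota(\theta,x)=\nabla f_\theta\cdot([x]-\theta)+\chi\,(f_\theta-Q_G).
$$

Suppose that $\mathcal M$ coincides near $q$ with a smooth $d$-dimensional submanifold without boundary. Let $\mathbb T$ be its tangent space at $q$ and $\Pi$ the orthogonal projection onto $\mathbb T$. Define an operator on $\mathbb T$ by

$$
\kappa(G)=\mathbb E_G[\Pi\iota\otimes\Pi\iota],\qquad \theta\sim G,\ x\sim f_\theta,
$$

and let $\lambda(G)$ be its least eigenvalue. We call $q$ **regular** if, in addition, $\lambda(G)>0$ for every $G\in\mathcal G$ with $Q_G=q$.

**Lemma 1.** *(a) Under (DP), Lebesgue-almost every $q$ is regular.*

*(b) In all three models, $Q_G$ is regular for prior-almost every $G$.*

*(c) In the two-urn model, a red fraction $r$ is regular if and only if $r\notin\{0,p,1-p,1\}$.*

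(The proof is in Appendix A.) From now on $q$ is regular. By compactness, $\lambda_0=\min\{\lambda(G):Q_G=q\}$ is positive. For a sequence of datasets satisfying (1), define

$$
\lambda_*=\inf\Big\{l:\ \limsup_{N\to\infty}\pi_N\big(\lambda(\hat G)\le l\big)>0\Big\}\in[\lambda_0,1].
$$

### 3.2 Algorithm Interpretation

A growth step does not carry $\pi_{n-1}$ exactly to $\pi_n$. To leading order, its bias depends only on

$$
u=\sqrt n\,\Pi(\hat Q-q_S)\qquad\text{and}\qquad\kappa=\kappa(\hat G).
$$

To state this, let $\#z$ be the number of occupied clusters, and put

$$
\xi(k,x)=n_{kx}/n,\qquad \rho=\|\xi-\nu\|_1+|q_S-q|,\qquad \ell=\log n.
$$

Call $S$ *good* if $n|q_S-q|^2\le\delta\ell^2$, where $\delta$ is a small constant. The set $\Omega_n$ of *typical* states consists of those with $S$ good, $|u|\le\ell$, $\#z\le\ell^2$ and $\rho\le\ell^3/\sqrt n$.

A Gibbs step turns a density $\varphi$ relative to $\pi_n$ into $P_n\varphi$. A growth step turns a density $\varphi$ relative to $\pi_{n-1}$ into a density $A_n\varphi$ relative to $\pi_n$.

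**Lemma 2.** *There is $c_0>0$ such that $\pi_n(\Omega_n^c)\le e^{-c_0\ell^2}$ for $C\le n\le N$. At a typical state, every smooth function $\varphi(u,\kappa)$ satisfies*

$$
P_n\varphi=\varphi+\tfrac1n\mathcal L\varphi+\tilde O(n^{-3/2})\|\varphi\|,\qquad
A_n\varphi=\varphi+\tfrac1n\mathcal A\varphi+\tilde O(n^{-3/2})\|\varphi\|.
$$

*Here $\|\varphi\|$ is the $C^3$ norm within distance $C/\sqrt n$ of $(u,\kappa)$ and, with derivatives taken in $u$,*

$$
\mathcal L=-\langle\kappa u,\nabla\rangle+\operatorname{tr}\big(\kappa(I-\kappa)\nabla^2\big),
$$

$$
\mathcal A=|u|^2-\operatorname{tr}(I-\kappa)+\big\langle(\kappa-\tfrac32I)u,\nabla\big\rangle+\tfrac12\operatorname{tr}\big((I-\kappa)\nabla^2\big).
$$

(The proof is in Appendix B.) Informally, growth inflates the variance of $u$, and Gibbs steps restore it at rate $2\kappa$ per sweep. Neither step disturbs, to leading order, the distribution of mass along ridges or between modes. That distribution can therefore be fixed once, on a subsample whose size does not depend on $N$.

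### 3.3 Optimal Linear-Time Convergence

Write $\lambda=\lambda(\hat G)$. The next two lemmas bound the error from above and below.

**Lemma 3.** *There is a constant $b$ such that, started from $\pi_{n_0}$ with $C\le n_0\le N$, the ramp and sweep have error at most*

$$
C\big(n_0^{-2/5}+tN^{-2/5}\big)+C\,\pi_N\big[\mathbf 1_{\Omega_N}e^{-2\lambda t}\big].
$$

**Lemma 4.** *Fix $t$, and consider any schedules with at most $tN$ steps. Let $b_n$ count their Gibbs and churn steps at size $n$, and put $\tau_n=\sum_{n'\ge n}b_{n'}/n'$. As $N\to\infty$, their error is at least $c\,\pi_N[\Delta]-o(1)$, where $c$ does not depend on $t$ and*

$$
\Delta=\mathbf 1_{\Omega_N}\,(1-\lambda)_+^2\,\frac1N\sum_{N/2<n\le N}e^{-2\lambda\tau_n}.
$$

**Theorem 5.** *Consider any of the three models, with $q$ regular and data satisfying (1).*

*(a) For every $N$ and $\epsilon\le1/2$, Soak-Ramp-Sweep reaches error $\epsilon$ in at most*

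$$
CN\log(1/\epsilon)+C_\epsilon
$$

*steps, where $C_\epsilon$ depends neither on $N$ nor on the dataset.*

*(b) If $\lambda_*<1$, then over all schedules, with or without churn,*

$$
\lim_{\epsilon\to0}\ \limsup_{N\to\infty}\ \frac{T_N(\epsilon)}{N\log(1/\epsilon)}=\frac1{2\lambda_*},
$$

*and Soak-Ramp-Sweep attains this constant.*

*(c) If $\lambda_*<1$, the linear schedule needs at least $c'N/\epsilon$ steps for infinitely many $N$, with $c'>0$ independent of $\epsilon$. The same holds with Gibbs steps in place of churn steps.*

(The proofs are in Appendix C.) Part (c) applies to the two-urn model, and its proof uses only the counts in each urn. The dependence on $\epsilon$ in Theorem 2(b) of [15] therefore fails for the schedule considered there. Parts (a) and (b) show that a different schedule attains that rate, in much greater generality, and that the rate is optimal.

### 3.4 Speedup with Polynomial Burn-In

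A finite mixture has a parameter $\omega$ in a polytope, consisting of the $\theta_k$ and any unknown weights. A *symmetry* is a permutation of labels that preserves the prior. Call $q$ *identifiable* if the solutions of $Q_\omega=q$ are the images under symmetries of one interior point $\omega^*$, and the differential of $\omega\mapsto Q_\omega$ is injective at $\omega^*$.

**Theorem 6.** *Assume (1). Consider either the two-urn model with $r\notin\{0,p,1-p,1\}$, or a finite mixture with $q$ identifiable.*

*(a) For large $N$, the full-data Gibbs sampler has relaxation time at least $cN^2$ in the first case. In the second case it has relaxation time at least $e^{cN}$ whenever $\sum_xq(x)\log Q_\omega(x)$ has an interior strict local maximum other than $\omega^*$.*

*(b) In both cases, for every $N$ and $\epsilon\le1/2$,*

$$
T_N(\epsilon)\le CN\log(1/\epsilon)+\epsilon^{-C}.
$$

(The proof is in Appendix D.) Part (a) is a standard bottleneck estimate, included for comparison. In part (b) the power of $1/\epsilon$ is added to the linear term, whereas in the two-state bound of [15] it multiplies $N$.

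## 4 Examples

**Two urns.** Let $\theta_1,\theta_2$ be the probabilities of red. On the segment $p\theta_1+(1-p)\theta_2=r$,

$$
\lambda=\frac{p\,\theta_1(1-\theta_1)+(1-p)\,\theta_2(1-\theta_2)}{r(1-r)}
=1-\frac{p(1-p)(\theta_1-\theta_2)^2}{r(1-r)}.\tag{2}
$$

For regular $r$ the segment avoids the corners of the square. The prior density is then integrable along it, continuously in $r$, so the posterior converges to the prior conditioned on the segment. This limit has full support, and $\hat\theta_k-\theta_k\to0$ in posterior probability. Hence $\lambda_*<1$ is the minimum of (2). The example in [15] has $p=0.45$ and $r=0.4$. There $\lambda_*=5/27$, and the optimal cost is asymptotically $2.7\,N\log(1/\epsilon)$.

**Identifiable mixtures.** Here $\iota=DQ\,\mathcal I_{\rm com}^{-1}\cdot(\text{complete-data score})$, so $\lambda_*$ is the least eigenvalue of $\mathcal I_{\rm com}^{-1}\mathcal I_{\rm obs}$. These are the complete-data and observed-data Fisher informations. For $K\ge2$ the complete-data score is not a function of $x$, so $\lambda_*<1$. With symmetric Dirichlet weights and $J\ge2\lceil\log_2K\rceil+1$ binary features, almost every parameter is identifiable [1].

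**Dirichlet process mixtures.** For $J\ge2$ and data drawn from the model, $\lambda_*<1$ almost surely. Indeed, by (A.1), $\lambda(G)=1$ would make every $\delta_x-f_\theta$ tangent to the product family at an atom $\theta$, and that family has too small a dimension. The true labels are a posterior sample, and for them $\hat G\to G$. Replacing $q$ by $q_N$ in the inner product changes $\lambda$ by $o(1)$. Fatou's lemma therefore gives $\Pr(\lambda_*=1)\le\Pr(\lambda(G)\ge l)$ for every $l<1$, and the right side tends to $0$ as $l\to1$.

## 5 Related Work

The closest work is [15], which introduced subsample annealing, the two-urn example, and the insight that slow directions equilibrate early in the schedule. Growth steps alone give the sequential imputation of Kong, Liu and Wong [12]. Alternating new data with MCMC steps, without churn, is the sequential MCMC of Yang and Dunson [17]. Their bounds use global contraction of each kernel, which is too weak here by Theorem 6(a). Chopin [5] gave a weighted version, and our formula for $A_n$ uses the backward-kernel idea of Del Moral, Doucet and Jasra [6].

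Nearly linear costs are known under stronger assumptions. Lee, Mangoubi and Vishnoi [13] treat online log-concave sampling. Ascolani and Zanella [3] prove that boundedly many Gibbs sweeps suffice from a warm start in hierarchical models with a Bernstein–von Mises limit. Jonasson [11] obtains sharp $N\log N$ mixing for mean-field chains with a unique attractor, including mixtures whose hyperparameters grow with $N$, and exponential lower bounds when there are several attractors. Ascolani, Manildo and Zanella [2] give scaling limits under the prior that suggest an improvement from $N^2$ to $N$ for a lifted mixture sampler.

He et al. [8] develop the principle that a bottleneck is harmless if the annealing path moves no mass across it. Their general bounds are polynomial in $1/\epsilon$. The chaining of warm starts in Appendix D is in the spirit of Huang et al. [10]. The connection between missing information and the rates of EM and Gibbs sampling is classical [7, 14, 16].

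## 6 Discussion

For categorical mixtures at generic data distributions, neither ridges nor energy barriers prevent subsample annealing from running in linear time. The leading cost is set by the missing information alone.

The results have limits. They exclude continuous features, learned hyperparameters, misspecified finite mixtures and non-regular $q$, including the two-urn ratios $r\in\{p,1-p\}$. The constants may grow quickly with $J$. Outside Theorem 6 we have no polynomial bound on $C_\epsilon$. Optimality is among the schedules of Section 2.3, not among all algorithms, and we prove no upper bound for the linear schedule.

## A Proofs of regularity

Write $e=e_x=\delta_x-q$ and $\phi=\nabla f_\theta\cdot([x]-\theta)$. For interior $\theta$, the $y$-th entry of $\phi$ is $f_\theta(y)h(x,y)$, where

$$
h(x,y)=\sum_j\Big(\frac{\mathbf 1\{x_j=y_j\}}{\theta^{(j)}(x_j)}-1\Big).
$$

This is the kernel of the orthogonal projection of $L^2(f_\theta)$ onto centered additive functions. Hence $\mathbb E\phi=0$ and $\mathbb E[\phi\otimes\delta_x]=\mathbb E[\phi\otimes\phi]$ under $f_\theta$. By continuity this holds for all $\theta$. It follows that

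$$
\mathbb E_G\iota=0,\qquad
\mathbb E_G[\iota\otimes e]=\mathbb E_G[\iota\otimes\iota],\qquad
I-\kappa(G)=\mathbb E_G\big[(\Pi(\iota-e))^{\otimes2}\big]\ \text{ if }Q_G=q.\tag{A.1}
$$

**Proof of Lemma 1.** Let $G$ have finitely many atoms, with parameter $\omega$. The range of $\mathbb E_G[\iota\otimes\iota]$ is spanned by the vectors $\phi(\theta_k,x)$ and $\chi(f_{\theta_k}-Q_G)$ with $w_kf_{\theta_k}(x)>0$. This is exactly the range of the differential of $\omega\mapsto Q_\omega$ along the open face of the polytope that contains $\omega$. In particular, identifiable distributions are regular.

(a) Under (DP), $\mathcal M$ is the whole simplex. Suppose that $Q_G=q$ and that $\kappa(G)a=0$ for some nonzero $a\in\mathbb T$. Then $\sum_xf_\theta(x)\langle a,\iota\rangle^2=0$ on the support of $G$. Carathéodory's theorem gives a measure $G'$ with $Q_{G'}=q$ and at most $|\mathcal X|$ atoms, all in that support. Thus $\kappa(G')a=0$. So $q$ is a critical value of one of finitely many polynomial maps, and Sard's theorem applies.

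(b) Under (DP), condition on the weights and on all but $|\mathcal X|$ atoms. Then $Q_G$ is a polynomial in the remaining atoms. Its differential is onto when they are the vertices $[x]$, and hence almost everywhere. So $Q_G$ has a density, and (a) applies.

For a finite mixture, let $d$ be the generic rank of $\omega\mapsto Q_\omega$. The set $\mathcal M$ is semialgebraic of dimension $d$. By stratification and the semialgebraic Sard theorem [4, Ch. 9], two subsets of it have dimension less than $d$: the points near which $\mathcal M$ is not a smooth $d$-manifold, and the images of parameters whose rank along their face is less than $d$. Every other $q$ with full support is regular. The preimage of the two subsets is null, because the rank equals $d$ almost everywhere.

(c) The first expression in (2) vanishes exactly at the four corners. ∎

## B Proofs of the one-step expansions

This appendix proves Lemma 2. Throughout, $n$ exceeds a constant.

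**Typical states.** The prior satisfies $\Pr(|Q_G-q|\le1/n)\ge n^{-C}$. Indeed, $q$ is a finite mixture, so it suffices to place finitely many atoms and weights, or stick-breaking fractions, within $c/n$ of prescribed values. A Dirichlet law gives polynomial mass to each such ball.

On this event, the method of types gives the empirical law $q_S$ probability at least $n^{-C}e^{-n\mathrm{KL}(q_S\|q)}$. Also $\mathrm{KL}(q_S\|q)\le|q_S-q|^2$. Hence any event $E$ about values, labels and parameters that is invariant under permuting datapoints satisfies

$$
\Pr(E\mid x_S)\le n^Ce^{n|q_S-q|^2}\Pr(E).\tag{B.1}
$$

On the right, $n$ points are generated from the model. Under that law we have three estimates.

1. Since $\hat Q-q_S=\mathbb E[Q_G-q_S\mid x_S,z]$, the inequalities of Jensen and Hoeffding give $\mathbb E\exp(cn|\hat Q-q_S|^2)\le C$.
2. We have $\mathbb Ee^{\#z}\le n^C$. Under (DP) this holds because $\#z$ is a sum of independent Bernoulli variables with means $\alpha/(\alpha+i-1)$.
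3. Given the labels and parameters, $|n_{kx}-n_kf_{\theta_k}(x)|\le\ell\sqrt{n_k}$ for all $k,x$, except with probability $Cne^{-2\ell^2}$. Then $|\hat\theta_k-\theta_k|\le C\ell/\sqrt{n_k}$, so the same bound holds for $\hat\theta_k$ up to a constant. Also $\sum_k|n_k/n-\hat w_k|\le C\ell/\sqrt n$, except with probability $Ce^{-2\ell^2}$. Summing over clusters gives $\|\xi-\nu\|_1\le C\ell\sqrt{\#z/n}$.

For small $\delta$ and good $S$, these estimates and (B.1) give $\pi_n(\Omega_n^c\mid S)\le e^{-c\ell^2}$. By (1) and Hoeffding's inequality for sampling without replacement [9], $S$ is good except with probability $e^{-c\ell^2}$. This proves the first assertion of the lemma.

**Single moves.** A *move* is one assignment or one removal. Call a state *tame* if $\#z+\sqrt n\rho=\tilde O(1)$. States within two moves of a typical state are tame. By compactness and (A.1), the spectrum of $\kappa$ at a tame state lies in $[\lambda_0/2,\,1+o(1)]$.

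For a polynomial $g$ on $\Theta$, put $\hat G(g)=\int g\,d\hat G$ and

$$
D_g(k,x)=c_k\nabla g(\hat\theta_k)\cdot([x]-\hat\theta_k)+\chi\big(g(\hat\theta_k)-\hat G(g)\big),
$$

where $c_k=np_k/n_k$ under (Fix) and $c_k=1$ otherwise. Suppose $\rho$ is below a small constant. By Taylor expansion of the Dirichlet updates, assigning or removing $(k,x)$ changes $\hat G(g)$ by

$$
\pm\frac{D_g(k,x)}n+O\Big(\frac1{n(n_k+1)}\Big).\tag{B.2}
$$

The move changes $\nu$ by $O(1/n)$ in $\ell^1$. At a tame state,

$$
\mathbb E_\nu D_g=0,\qquad \mathbb E_\xi D_g=\tilde O(1/n),\qquad
(\mathbb E_\nu+\mathbb E_\xi)\frac1{n_k+1}=\tilde O(1/n).\tag{B.3}
$$

The middle estimate holds because the average of $[x]$ over cluster $k$ is $\hat\theta_k+O(1/n_k)$.

Write $\approx$ for equality up to $\tilde O(n^{-1/2})$, and extend $\kappa$ by zero off $\mathbb T$. For $g(\theta)=f_\theta$ we have $D_f\approx\iota$. Since $\mathcal M$ is a manifold, points $Q,Q'\in\mathcal M$ near $q$ satisfy

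$$
|\Pi^\perp(Q'-Q)|\le C\big(|Q-q|+|Q'-q|\big)|Q'-Q|.\tag{B.4}
$$

Apply this to $\hat Q$ before and after an assignment. Together with (B.2) and (B.3), it gives $\mathbb E_\nu|\Pi^\perp\iota|\approx0$. Hence (A.1) yields, under either $\nu$ or $\xi$,

$$
\mathbb E[D_f\otimes D_f]\approx\mathbb E[D_f\otimes e]\approx\kappa,\qquad
\mathbb E[D_f\mid x]\approx\kappa e_x.\tag{B.5}
$$

The last relation follows by applying the operator $\mathbb E[D_f\otimes e]$ to $e_x$. Subtracting the means in (B.3), we find that every probability vector $q'\approx q$ satisfies

$$
\begin{aligned}
\sum_xq'(x)\,\mathbb E_\nu[D_f\mid x]&=\kappa(q'-\hat Q)+\tilde O(1/n),\\
\sum_xq'(x)\,\mathbb E_\xi[D_f\mid x]&=\kappa(q'-q_S)+\tilde O(1/n).
\end{aligned}\tag{B.6}
$$

**The Gibbs step.** By reversibility, $P_n$ is the usual transition operator. It removes $(k,x)\sim\xi$ and draws a new label from a law within $O(1/n)$ of $\nu(\cdot\mid x)$. The increments satisfy $du=O(n^{-1/2})$ and $d\kappa=O(1/n)$. Since $\kappa$ is a polynomial in finitely many $\hat G(g)$, equations (B.2)–(B.6) give

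$$
n\,\mathbb E\,du\approx-\kappa u,\qquad
n\,\mathbb E[du\otimes du]\approx2(\kappa-\kappa^2),\qquad
n\,\mathbb E\,d\kappa\approx0.
$$

Taylor's theorem now proves the expansion of $P_n$.

Fix a good $S$. In $\pi_n[\mathbf 1_{\Omega_n}(P_n\varphi-\varphi)\mid S]$, the transitions within $\Omega_n$ cancel by reversibility, and the others have probability at most $e^{-c\ell^2}$. So whenever $\|\varphi\|=\tilde O(1)$ on $\Omega_n$,

$$
\pi_n[\mathbf 1_{\Omega_n}\mathcal L\varphi\mid S]\approx0.\tag{B.7}
$$

The choices $\varphi=\kappa^{-1}u$ and $\varphi=\frac12\langle u,\kappa^{-1}u\rangle$ give

$$
\pi_n[u\mid S]\approx0,\qquad \pi_n\big[\,|u|^2+\operatorname{tr}\kappa\mid S\big]\approx d.\tag{B.8}
$$

**The growth step.** Let a superscript $-i$ denote removal of point $i$ from the state $\sigma$. Bayes' rule gives

$$
A_n\varphi(\sigma)=\frac1n\sum_{i\in S}r_i\,\varphi(\sigma^{-i}),\qquad
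r_i=\frac{\bar Q(x_i)}{\hat Q^{-i}(x_i)},\qquad
\bar Q(x_i)=\Pr(x_i\mid x_{S\setminus i}).
$$

Moreover $\pi_n[r_i\mid S]=1$, and $r_i\le1/\hat Q^{-i}(x_i)\le Cn^J$ at every state.

Fix a good $S$, and put $m=\pi_n[\hat Q\mid S]$ and $a=\hat Q-m$. Expanding the identity $1/\bar Q(x_i)=\pi_n[1/\hat Q^{-i}(x_i)\mid S]$ about $m$ gives $\bar Q=m+\tilde O(1/n)$. By (B.8), $\Pi(m-q_S)=\tilde O(1/n)$. Together with (B.4), this shows that at typical states

$$
a=\frac u{\sqrt n}+\tilde O(1/n),\qquad
r_i=1-\frac{\langle e_{x_i},u\rangle}{\sqrt n}+\tilde O(1/n).
$$

For the average of the $r_i$ we need one more order. By (B.2) and (B.5),

$$
\begin{aligned}
\frac1n\sum_ir_i&=\sum_xq_S(x)\frac{\bar Q(x)}{m(x)+a(x)}+\frac1n\mathbb E_\xi\langle D_f,e\rangle+\tilde O(n^{-3/2})\\
&=c_S+\langle m-q_S,a\rangle+|a|^2+\frac{\operatorname{tr}\kappa}n+\tilde O(n^{-3/2}),
\end{aligned}
$$

where $c_S$ depends only on $S$. The inner product is $\tilde O(n^{-3/2})$, because $u\in\mathbb T$. The left side has conditional mean $1$, so (B.8) determines $c_S$ and gives

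$$
\sum_i(r_i-1)\approx|u|^2-\operatorname{tr}(I-\kappa).
$$

Removing point $i$ changes $u$ by

$$
d_iu=-\frac u{2n}-\frac1{\sqrt n}\Pi\big(D_f(z_i,x_i)-\delta_{x_i}+q_S\big)+O\Big(\frac1{\sqrt n\,n_{z_i}}\Big).
$$

Combining this with the expansion of $r_i$, (B.3) and (B.5), we obtain

$$
\sum_ir_i\,d_iu\approx-\tfrac12u+(\kappa-I)u,\qquad
\sum_ir_i\,(d_iu)^{\otimes2}\approx I-\kappa,\qquad
\sum_ir_i\,d_i\kappa\approx0.
$$

Taylor's theorem proves the expansion of $A_n$. ∎

## C Proofs of the optimal rate

For a scalar function $F(s)$, put $B=F/(1+(1-s)F)$ and

$$
H_F(u,\kappa)=\det\big(I+(I-\kappa)F(\kappa)\big)^{-1/2}\exp\big(\tfrac12\langle u,B(\kappa)u\rangle\big).
$$

In an eigenbasis of $\kappa$ this is a product. Consider the factor $H$ with eigenvalue $s$ and coordinate $v$, and put $\Gamma=(1-(1-s)B)v^2-(1-s)$. Differentiation gives

$$
\frac{\mathcal LH}H=-sB\,\Gamma,\qquad
\frac{\mathcal AH}H=\frac{2-B}2\,\Gamma,\qquad
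\frac{\partial\log H}{\partial F}=\frac\Gamma{2(1+(1-s)F)}.
$$

Therefore

$$
\mathcal LH_F=\partial_h\big|_{h=0}H_{F-2shF},\qquad
\mathcal AH_F=\partial_h\big|_{h=0}H_{F+h(2+(1-2s)F)}.\tag{C.1}
$$

**Proof of Lemma 3.** Start with $F=0$. At a growth step to size $n$, replace $F$ by $F+(2+(1-2s)F)/n$. At a Gibbs step, multiply $F$ by $1-2s/n$. We show that the chain has density close to $\mathbf 1_{\Omega_n}H_F$.

*Bounds on $F$.* Let $\gamma=\min(1,c_0)/8$ and $b=\lceil12/(\gamma\lambda_0)\rceil$. On the complex rectangle $\lambda_0/4\le\operatorname{Re}s\le2$, $|\operatorname{Im}s|\le1$, we have $|1-2s/n|\le e^{-\lambda_0/(4n)}$. If $|F|\le\gamma$ there, a growth step raises the bound to at most $\gamma+3/n$, and the next $b$ Gibbs steps restore it. So $|F|\le2\gamma$ and $|B|\le4\gamma$ throughout.

By Cauchy's integral formula, the matrix functions in $H_F$ have uniformly bounded derivatives up to order three. Hence $\|H_F\|=\tilde O(1)H_F$ at typical states. Also $H_F\le Ce^{c_0\ell^2/4}$ within one step of a typical state.

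*Error of one step.* Let $R$ be the operator $P_n$ or $A_n$ of a step, and let $F'$ be the updated function. Lemma 2 and (C.1) give $|RH_F-H_{F'}|\le n^{-7/5}H_{F'}$ on $\Omega_n$.

Inserting the indicators of typical states changes only the transitions between a typical and an atypical state. These contribute at most $Ce^{-c_0\ell^2/2}$ in $L^1(\pi_n)$. For $P_n$ this follows from stationarity. For $A_n$, use $r_i\le C$ when $\sigma^{-i}$ is typical, and $\pi_n[A_n\mathbf 1_{\Omega_{n-1}^c}]=\pi_{n-1}(\Omega_{n-1}^c)$.

*Accumulation.* Let $\eta$ be the $\ell^1$ distance between the law of the chain and the measure $\mathbf 1_{\Omega_n}H_F\,\pi_n$. That measure has mass at most $1+\eta$. Markov kernels contract $\ell^1$, so the value $\eta'$ after a step satisfies

$$
\eta'\le\eta+n^{-7/5}(2+\eta').
$$

We may assume $tN^{-2/5}\le1$, since otherwise the lemma is trivial. Iterating gives $\eta\le C(n_0^{-2/5}+tN^{-2/5})$ at the end.

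After the sweep, $0\le F(s)\le2\gamma e^{-2st}$ for real $s$ in the rectangle. Thus $B\ge0$, and $H_F\ge1-Ce^{-2\lambda t}$ on $\Omega_N$. The error is at most $\eta+\pi_N(\Omega_N^c)+\pi_N[\mathbf 1_{\Omega_N}(1-H_F)_+]$, which proves the lemma. ∎

**Proof of Lemma 4.** Fix a small $\beta>0$, and consider the moves $j=0,\dots,L-1$ made after the size first reaches $\lceil\beta N\rceil$. Here $L\le2tN$. In Steps 1–3, constants may depend on $t$ and $\beta$, and "with high probability" means with probability $1-o(1)$.

Let $\mathcal H$ be generated by the state at the start of this window and by the values $x^j$ of all points moved in it. The process of values depends only on the value counts in $S$. So, given $\mathcal H$ and the past, the label in move $j$ has law $\nu_j(\cdot\mid x^j)$ for an assignment and $\xi_j(\cdot\mid x^j)$ for a removal.

*Step 1: averaging over values.* The law of the sequence of moved indices is invariant under permutations of the indices. So the set of indices assigned at least $m$ times in a given interval is uniform given its size, and likewise for removals. Each removal selects a given index with probability $O(1/N)$, so with high probability no index is removed more than $\log N$ times.

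Apply Hoeffding's inequality, (1) and a union bound to these sets. With high probability, in every interval of $h$ moves, the sum of $e_{x^j}$ over assignments is $\tilde O(\sqrt h)$, and so is the sum over removals. We work on this $\mathcal H$-measurable event.

Let $Y_j$ be maps from $\mathcal X$ to a normed space with $\|Y_j\|\le a$ and $\|Y_{j+1}-Y_j\|\le C/N$. Sum by parts on blocks of length $h\le N$. Over the assignments, or the removals, of any interval, this gives

$$
\sum_j\Big(Y_j(x^j)-\sum_xq(x)Y_j(x)\Big)=\tilde O\big(aN/\sqrt h+\sqrt h\big).\tag{C.2}
$$

*Step 2: a typical output forces a tame path.* We claim that with high probability, either the output is atypical or

$$
\#z_j+\sqrt N\big(\rho_j+\|\xi_j-\xi_0\|_1\big)\le(\log N)^{C_1}\quad\text{for all }j,\tag{C.3}
$$

for a suitable constant $C_1$.

Suppose the window starts with more than $\log^3N$ clusters, and mark one point in each. The events that marked points are never removed have probability at least $c$ and are pairwise negatively correlated. By Chebyshev's inequality, the output is atypical with high probability.

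Now suppose it starts with at most $\log^3N$ clusters. Under (DP), Jensen's inequality gives

$$
\hat Q(x)\ge c\sum_k\frac{n_k}n\Big(\frac{n_{kx}}{n_k}\Big)^J\ge c\,q_S(x)^J,
$$

and $q_S\approx q$ by Step 1. So a move creates a cluster with probability $O(1/N)$, and with high probability only $\tilde O(1)$ clusters ever appear. Give each its own label.

A move changes $\xi$ by $\pm(\delta_{(k,x)}-\xi)/n'$, where $n'$ is the new size. By Doob's inequality, the martingale part of $\xi$ is uniformly $\tilde O(N^{-1/2})$ in $\ell^2$ with high probability. The same bound holds in $\ell^1$, since only $\tilde O(1)$ coordinates occur. The conditional mean of move $j$, averaged over $x\sim q$, is $O(\rho_j/N)$. So (C.2) with $h=N$ gives

$$
\|\xi_j-\xi_L\|_1\le\frac CN\sum_{j'\ge j}\rho_{j'}+\tilde O(N^{-1/2}),
$$

as long as $\rho$ stays below a small constant on $[j,L]$.

In that region, $\nu$ and each $\hat G(g)$ are Lipschitz functions of $\xi$ in $\ell^1$, up to errors $\tilde O(1/N)$. Under (Fix) this holds because every $n_k/n$ is bounded below. Otherwise it holds because each cluster contributes, up to $O(1/N)$, a smooth function of its row of $\xi$ that is homogeneous of degree one. Hence

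$$
\rho_j\le\rho_L+C\|\xi_j-\xi_L\|_1+\tilde O(1/N).
$$

If the output is typical, backward induction on $j$ and Gronwall's inequality now prove (C.3).

*Step 3: linearization.* Stop the process when (C.3) first fails, and let $\bar\kappa$ be the initial value of $\kappa$. Before stopping, $\kappa_j\approx\bar\kappa$. By (B.2), a move changes $y=\Pi(\hat Q-q)$ by

$$
\pm\frac1n\big(\zeta_j+\bar\kappa e_{x^j}+Y_j^\pm(x^j)\big),
$$

up to an error of mean absolute size $\tilde O(N^{-2})$. Here the $\zeta_j$ are bounded martingale differences, and

$$
Y^+(x)=\Pi\,\mathbb E_\nu[D_f\mid x]-\bar\kappa e_x,\qquad
Y^-(x)=\Pi\,\mathbb E_\xi[D_f\mid x]-\bar\kappa e_x.
$$

Both $Y^\pm$ are $\tilde O(N^{-1/2})$ and change by $O(1/N)$ per move. By (C.2) with $h=\lceil\sqrt N\rceil$, replacing them by their $q$-averages changes every partial sum of the increments by $\tilde O(N^{-3/4})$. By (B.6), those averages are $-\bar\kappa y$ and $\bar\kappa(q-q_S)$, up to $\tilde O(1/N)$. So the increment of $y$ is

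$$
-\frac{\bar\kappa y}n\,\mathbf 1\{\text{assignment}\}\pm\frac{\zeta_j}n+(\mathcal H\text{-measurable term}),
$$

up to errors whose partial sums are uniformly $o_P(N^{-1/2})$.

The conditional covariance of $\zeta_j$ is $\Sigma(x^j)+o(1)$, where $\Sigma(x)$ is the covariance of $\Pi\iota$ under $\nu_0(\cdot\mid x)$. By (B.5), $\sum_xq(x)\Sigma(x)\approx\bar\kappa-\bar\kappa^2$. After stopping, continue the $\zeta_j$ as independent, bounded, centered variables with covariance $\Sigma(x^j)$.

Solving the linear recursion shows that, on (C.3), the final $u$ equals $a+Z+o_P(1)$. Here $a$ is $\mathcal H$-measurable, and $Z$ is a sum of the $\zeta_j$ with $\mathcal H$-measurable coefficients of size $O(N^{-1/2})$. Apply the martingale central limit theorem for bounded increments, using (C.2) to average the covariances. Given $\mathcal H$, the vector $Z$ is asymptotically centered Gaussian with covariance $V(\bar\kappa)$. The function $V(s)$ starts at $0$ and has increments

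$$
\frac{(1-2s)V+s(1-s)}n\ \text{ (growth)},\qquad
\frac{-2sV+2s(1-s)}n\ \text{ (Gibbs or churn)}.
$$

*Step 4: excess variance.* For $s\in[\lambda_0/2,1]$ put $X=V-(1-s)$. A Gibbs or churn step multiplies $X$ by $1-2s/n$. A growth step adds

$$
\frac{(1-2s)X+(1-s)^2}n=\frac{(1-s)V-sX}n.
$$

Fix $\eta>0$. Since $V\ge0$, this increment is at least $s\eta/n$ while $X\le-\eta$. Both updates are monotone in $X$. So for small enough $\beta$ we have $X\ge-\eta$ by size $N/2$. Solving the recursion from there gives, for large $N$,

$$
X(s)\ge-3\eta+\frac{(1-s)^2}{3N}\sum_{N/2<n\le N}e^{-2s\tau_n}.\tag{C.4}
$$

*Step 5: a test function.* Let $\psi=\mathbf 1_{\Omega_N}\det(2I-\kappa)^{1/2}e^{-|u|^2/2}$. A centered Gaussian $Z$ with covariance $V$ satisfies

$$
\mathbb Ee^{-|a+Z|^2/2}\le\det(I+V)^{-1/2}\quad\text{for every }a.
$$

The integrands are uniformly bounded and Lipschitz, so the approximation in Step 3 is uniform in $a$. The resulting bound on the conditional mean of $\psi$ is $\prod_s(1+X(s)/(2-s))^{-1/2}$, where $s$ runs over the eigenvalues of $\bar\kappa$. Since $\psi$ and $\Delta$ vanish on atypical states, Step 2 and (C.4) show that the output law $\mu$ satisfies

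$$
\mu[\psi+c\Delta]\le1+C\eta+o(1),
$$

with $c$ and $C$ depending only on $d$.

On the other hand, $\pi_N[\psi]\to1$. To see this, put $F_\tau=-e^{-2s\tau}/(2-s)$, so that $\psi=\mathbf 1_{\Omega_N}H_{F_0}$. By (C.1), $\partial_\tau H_{F_\tau}=\mathcal LH_{F_\tau}$. Then (B.7) gives $\pi_N[\psi]=\pi_N[\mathbf 1_{\Omega_N}H_{F_\tau}]+o(1)$ for each fixed $\tau$. Finally, $|H_{F_\tau}-1|\le Ce^{-\lambda_0\tau}(1+|u|^2)$ on $\Omega_N$, and $\pi_N[|u|^2]\le C$ by (B.8). Let $\tau\to\infty$.

The function $\psi+c\Delta$ is bounded by a constant depending only on $d$, and $\eta$ is arbitrary. Comparing its means under $\mu$ and $\pi_N$ proves the lemma. ∎

**Proof of Theorem 5.** (a) Take $t=\lambda_0^{-1}\log(C/\epsilon)$ and $n_0=\lceil C'\epsilon^{-3}\rceil$, with $C$ and then $C'$ large. Since $\lambda\ge\lambda_0/2$ on $\Omega_N$, the bound in Lemma 3 is at most $\epsilon/2$. There are finitely many datasets of size at most $n_0$, and each has an irreducible aperiodic Gibbs chain. So a soak of $C_\epsilon$ steps contributes at most another $\epsilon/2$.

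(b) For $0<l<\lambda_*$ we have $\limsup_N\pi_N[\mathbf 1_{\Omega_N}e^{-2\lambda t}]\le e^{-2lt}$. So $t=(2l)^{-1}\log(C/\epsilon)$ suffices for large $N$, at a total cost of $(t+b+1)N+C_\epsilon$.

For the converse, fix $l\in(\lambda_*,1)$. Along a subsequence, $\pi_N(\lambda\le l)$ is bounded away from zero. Suppose that $\limsup_NT_N(\epsilon)/N<t$, which forces $t>1$. Then $\tau_n\le t+1$ for $n\ge Nt/(t+1)$, so Lemma 4 gives $\epsilon\ge c_l\,e^{-2lt}/t$. Hence $t\ge(1-o(1))\log(1/\epsilon)/(2l)$ as $\epsilon\to0$. Let $l\to\lambda_*$ in both bounds.

(c) Use the same subsequence. If $T$ is unbounded along it, there is nothing to prove. Otherwise $\tau_n\le2+o(1)$ for $n\ge N-N/(T+2)$, and Lemma 4 gives error at least $c_l/(T+1)-o(1)$. The schedule has $(T+1)N$ steps. ∎

## D Proofs of speedup with polynomial burn-in

**Proof of Theorem 6(a).** In the two-urn model, a step changes $n_{1,\rm red}/N$ by at most $1/N$. By Section 4, this statistic converges in law to $p\theta_1$, which is not constant. The variational formula for the spectral gap gives the bound $cN^2$.

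In the identifiable case, let $\omega'$ be the other local maximum and fix a small $\varrho>0$. Let $E$ be the set of assignments whose posterior mean parameter $\hat\omega$ is within $2\varrho$ of $\omega'$. A step can leave $E$ only from a state where $|\hat\omega-\omega'|\ge2\varrho-O(1/N)$ or some $n_k\le cN$.

Given any $z$, the parameter $\omega$ is within $\varrho/2$ of $\hat\omega$ with probability bounded below. So these boundary states have mass at most a constant times the posterior probability that $|\omega-\omega'|\le3\varrho$ and that either $|\omega-\omega'|\ge\varrho$ or some $n_k\le cN$. By Laplace's method and Hoeffding's inequality, this is exponentially smaller than the posterior mass of a small ball about $\omega'$, or about $\omega^*$.

Both points are interior critical points, and hence fixed points of the EM map. By the law of large numbers, $z\in E$ with high probability given $\omega$ in the first ball, and $z\notin E$ with high probability given $\omega$ in the second. The test function $\mathbf 1_E$ gives the bound $e^{cN}$. ∎

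**Proof of Theorem 6(b).** It suffices to construct a soak of length $\epsilon^{-C}$. There is a compact convex parameter set $U$, with nonempty interior, that has three properties:

- $Q_\omega(x)\ge c$ on $U$;
- the images of $U$ under symmetries contain every $\omega$ with $Q_\omega$ sufficiently near $q$;
- the log-likelihood of $x_S$ is concave on $U$ whenever $|q_S-q|\le\delta'$, for a small constant $\delta'$.

For two urns, take the set where $|Q_\omega-q|$ is at most a small constant. In the identifiable case, take a small ball about $\omega^*$.

The condition $|q_S-q|\le\delta'$ fails with probability at most $Ce^{-cn}$. Fix an $S$ that satisfies it, and work under the posterior given $x_S$. If $\delta'$ is small enough, then (B.1) and Hoeffding's inequality show that $\omega$ lies in an image of $U$, except with probability $Ce^{-cn}$.

Let $g(z)$ be invariant under symmetries, with $|g|\le1$, and put $\varphi=P_n^Mg$. Since $P_n$ is an average of orthogonal projections, $\mathbb E[\varphi\,(\varphi-P_n\varphi)]\le1/M$. The labels are independent given $\omega$, so the Efron–Stein inequality gives

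$$
\mathbb E\operatorname{Var}(\varphi\mid\omega)\le\sum_i\mathbb E\operatorname{Var}(\varphi\mid z_{-i},\omega)\le\sum_i\mathbb E\operatorname{Var}(\varphi\mid z_{-i})\le\frac nM.
$$

Put $\Phi(\omega)=\mathbb E[\varphi\mid\omega]$ and $v(\omega)=\mathbb E[\,|\varphi-\Phi(\omega)|\mid\omega]$, so that $\mathbb Ev\le\sqrt{n/M}$. If $\omega,\omega'\in U$ are within $c/n$ of each other, the conditional laws of $z$ are within total variation $1/2$. Hence

$$
|\Phi(\omega)-\Phi(\omega')|\le2v(\omega)+2v(\omega').\tag{D.1}
$$

Let $\Lambda$ be the density of the posterior with respect to the prior, and let $\tilde\omega$ maximize $\Lambda$ on $U$. Given $\omega\in U$, place $O(n)$ balls of radius $c/(4n)$ along the segment from $\omega$ to $\tilde\omega$. Take consecutive centers within $c/(4n)$ of each other, with the first at $\omega$ and the last at $\tilde\omega$, and intersect each ball with $U$.

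Each of these sets has prior mass at least $n^{-C}$. Since $\log\Lambda$ is concave and $Cn$-Lipschitz on $U$, each has posterior mass at least $n^{-C}\Lambda(\omega)$. Let $\Phi_0$ be the posterior average of $\Phi$ over the last set. Averaging (D.1) over consecutive sets gives

$$
|\Phi(\omega)-\Phi_0|\le2v(\omega)+n^C\,\frac{\mathbb Ev}{\Lambda(\omega)}.
$$

Integrating over $U$ and using symmetry, we obtain $\mathbb E|\varphi-\Phi_0|\le n^CM^{-1/2}+Ce^{-cn}$.

The density $A_n1$ is at most $Cn^J$ and has mean $1$ given $S$. All the laws involved are invariant under symmetries, so invariant test functions determine their total variation distances. Therefore one growth step and $M$ Gibbs steps carry $\pi_{n-1}$ to within

$$
n^C\big(M^{-1/2}+e^{-cn}\big)
$$

of $\pi_n$. Take $n_1=\lceil C\log(1/\epsilon)\rceil$ and $M=\lceil\epsilon^{-C'}\rceil$, with $C$ and $C'$ large. Then these errors sum to at most $\epsilon/4$ over $n_1<n\le n_0$.

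It remains to mix at size $n_1$. There every assignment has posterior probability at least $e^{-Cn_1}$, as one sees by restricting the prior to a compact interior set. So every single-site transition carries stationary flow at least $e^{-Cn_1}$. By Cheeger's inequality, $e^{Cn_1}\log(1/\epsilon)\le\epsilon^{-C}$ Gibbs steps give error $\epsilon/4$.

If $N$ is smaller than $n_1$ or $n_0$, the same construction stops at size $N$. In every case the soak has length at most $\epsilon^{-C}$. ∎
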